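# Simultaneous selection of index and bandwidth: a phase transition at $n^{1/3}$ covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orientation vector and the bandwidth of a kernel index regression can be selected together, by optimizing one leave-one-out criterion. For a fixed number $d$ of covariates, the selected bandwidth is known to be asymptotically optimal. We ask how large $d$ may be. We consider least squares in a single-index model with Gaussian covariates and errors, a $C^2$ link that is constant outside a compact interval, and a kernel of logistic type. The dimension is $d=n^{\kappa+o(1)}$ with $\kappa<1$, and the bandwidth search reaches down to $n^{-\delta}$ with $1/3\le\delta<1$. For $\kappa<1/3$ the selected bandwidth remains optimal, of order $n^{-1/5}$ up to a logarithm. For $\kappa>1/3$ it collapses to $n^{-\min(\kappa,\delta)+o(1)}$, although the direction is still estimated consistently. When $1/3<\kappa<\delta$, it is equivalent to $c_K\sqrt{\log(n/d)}/\{d\log(d^3/n)\}$. The constant $c_K$ is explicit and depends on neither the link nor the noise level.

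## 1 Introduction

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^d$, and write $x\theta$ for the inner product. An index approximation replaces $E(Y|X)$ by a regression of $Y$ on a projection $X\theta$. A kernel estimator of it requires a direction $\theta$ and a bandwidth $h$. For the single-index model, Härdle, Hall and Ichimura (1993) chose both at once:

$$(\hat\theta,\hat h)=\arg\max_{\theta,h}\ \frac1n\sum_{i=1}^n\psi\big(Y_i,\hat r^{\,i}_{\theta,h}(X_i\theta)\big).\tag{1}$$

Here $\hat r^{\,i}_{\theta,h}$ is the leave-one-out kernel smoother used by Ichimura (1993), and $\psi(y,r)=-(y-r)^2$.

In *Optimal smoothing in semiparametric index approximation of regression functions*, Delecroix, Hristache and Patilea extended (1) to linear exponential contrasts and dropped the single-index assumption; see also their paper of 2006. They obtained $\hat h/h_n\to1$, where $h_n$ is the optimal bandwidth for a known direction. They concluded, against a suggestion of Hall (1989), that one bandwidth serves both parts of the problem.

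These results keep $d$ fixed, whereas an index is most useful when $d$ is large. **For how many covariates does rule (1) still return the right bandwidth?**

We answer this question for least squares in a correctly specified Gaussian model, under the assumptions of Section 2. If the search range includes bandwidths as small as $n^{-1/3}$, the answer is $n^{1/3}$, in the sense of exponents. The transition is discontinuous: as $d$ passes this size, $\hat h$ jumps from about $n^{-1/5}$ to about $n^{-1/3}$. Beyond it, and until the lower end of the range is reached, $\hat h$ has a new deterministic equivalent, which we compute.

The exponent has a simple explanation. The data do not separate directions within $\sqrt{d/n}$ of the true one. When $h$ is smaller than this radius, these directions generate about $(\sqrt{d/n}/h)^d$ essentially unrelated smoothers. Leaving one observation out protects each smoother against overfitting, but it does not protect the best of them. Choosing the best lowers the residual sum of squares by an amount of order $d\log(\sqrt{d/n}/h)$, while the small bandwidth costs about $1/h$. The gain dominates if $1/d\ll h\ll\sqrt{d/n}$, and such bandwidths exist exactly when $d\gg n^{1/3}$.

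Single-index estimation in growing dimension has been studied by other routes. Radchenko (2015) uses a penalized spline fit. Xu, Jia, Chen and Chen (2026) use a different leave-one-out kernel criterion, with smoothing parameters confined to a finite grid of prescribed orders. We know of no earlier determination of the bandwidth in (1) for diverging $d$.

Spurious projections were studied by Diaconis and Freedman (1984), Bickel, Kur and Nadler (2018), Montanari and Zhou (2022) and Huang, Sellke and Sun (2026). These works concern the empirical law of the projected sample, which is asymptotically Gaussian in every direction when $d/n\to0$. Our effect occurs inside that regime, at the finer scale $h$.

Several of our tools are borrowed. The picture above is that of the random energy model of Derrida (1981). Montanari and Zhou also construct projections by a second moment argument, and combining such an argument with concentration goes back to Frieze (1990). Lemma 1 adapts a covering argument of Devroye and Wagner (1980). Lemma 3 is a limit theorem of the type found in Grenander and Szegő (1958).

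Section 2 gives the assumptions and the estimator. Section 3 states the results. The appendix first collects the tools and then proves the theorems.

## 2 Definitions and assumptions

### 2.1 Model assumptions

**Assumption 1** $Y=r(X\theta_0)+\sigma\varepsilon$, where $X\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,1)$ are independent and $|\theta_0|=1$. The function $r$ and the number $\sigma>0$ do not depend on $n$.

**Assumption 2** The link $r$ is twice continuously differentiable and not constant, and $r'$ vanishes outside an interval $[-t_0,t_0]$.

**Assumption 3** $d\ge2$ and $\log d/\log n\to\kappa\in[0,1)$.

Any nonsingular covariance matrix reduces to the identity if directions are normalized by $\mathrm{var}(X\theta)=1$. The support condition in Assumption 2 takes the place of the trimming used in fixed dimension.

### 2.2 The estimator

**Condition K** The kernel $K$ is an even, positive, log-concave density of class $C^2$, with $|K'|+|K''|\le CK$. Its Fourier transform $\hat K(\omega)=\int e^{i\omega u}K(u)\,du$ is nonnegative.

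The logistic density is an example. Put $K_1=\int u^2K$ and $K_2=\int K^2$. For $t\in\mathbb R^n$, define the matrix $S(t,h)$ by $S_{ii}=0$ and

$$S_{ij}=\frac{K\{(t_i-t_j)/h\}}{\sum_{l\ne i}K\{(t_i-t_l)/h\}},\qquad j\ne i.$$

Let $\mathbb X$ be the design matrix, and let $Y$ and $\varepsilon$ now denote the vectors of responses and errors. The estimator $(\hat\theta,\hat h)$ is any global minimizer of

$$CV(\theta,h)=|Y-S(\mathbb X\theta,h)Y|^2$$

over $|\theta|=1$ and $h\in\mathcal H_n=[n^{-\delta},1/\log n]$, where $1/5<\delta<1$. This is (1) without trimming. The ranges allowed by Delecroix, Hristache and Patilea correspond to $1/5<\delta<1/2$. Since $CV$ is even in $\theta$, we always take $\theta\theta_0\ge0$.

## 3 Convergence results

Assumptions 1 to 3 and Condition K are in force throughout.

### 3.1 The parametric part

**Theorem 1** *For every $\kappa\in[0,1)$, we have $|\hat\theta-\theta_0|^2=O_P\{(d+n^{1/5})\log n/n\}$.*

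**Proof:** See the appendix. ■

The direction is therefore consistent on both sides of the transition.

### 3.2 The nonparametric part

Let $\varphi$ be the standard normal density, and define

$$A_1=\frac{K_1^2}4\int\{r''(t)-2tr'(t)\}^2\varphi(t)\,dt,\qquad h_n=\left\{\frac{\sigma^2K_2\sqrt{(2/5)\log n}}{A_1n}\right\}^{1/5}.$$

We have $A_1>0$ because $(r'\varphi^2)'=(r''-2tr')\varphi^2$. Lemma 5 shows that $h_n$ is the optimal bandwidth when $\theta_0$ is known. Its logarithm reflects the range of an untrimmed Gaussian sample.

**Theorem 2** *If $\kappa<1/3$, then $\hat h/h_n\to1$ in probability.*

For larger dimensions, put $\chi=2\hat K-\hat K^2\in[0,1]$ and

$$\Lambda(\lambda)=-2\lambda K(0)-\frac1{4\pi}\int\log\{1-2\lambda\chi(\omega)\}\,d\omega,\qquad0\le\lambda\le\tfrac12.$$

This function is strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=-K_2$. Moreover,

$$\Lambda(1/2)=\frac1{2\pi}\int\{-\log(1-\hat K)-\hat K\}>0.$$

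Hence $\Lambda$ has a unique root $\lambda_*\in(0,1/2)$, and $\Lambda'(\lambda_*)>0$.

**Theorem 3**

*a) If $1/3<\kappa<\delta$, then $\hat h/h_n^*\to1$ in probability, where*

$$h_n^*=4\sqrt2\,\lambda_*\Lambda'(\lambda_*)\,\frac{\sqrt{\log(n/d)}}{d\,\log(d^3/n)}.$$

*In addition,*

$$CV(\hat\theta,\hat h)=\sigma^2|\varepsilon|^2-\{1+o_P(1)\}\,\frac{\sigma^2}{2\lambda_*}\,d\log\frac{d^3}n.$$

*b) If $\kappa\ge\delta$ and $\kappa>1-2\delta$, then $\log\hat h/\log n\to-\delta$ in probability.*

**Sketch of the proof:** The appendix carries out three steps.

**Step 1** A net of nearby directions and the Laplace transform of a Gaussian quadratic form bound $CV$ from below. The function $\Lambda$ is the limit of the normalized logarithm of this transform.

**Step 2** If a weak oscillating function of $X\theta$, added to the errors, carries less information than the logarithm of the number of available directions, then pure noise imitates it along one of them.

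**Step 3** The best such function is a Gaussian process in case a) and a cosine in case b). The resulting upper bounds match Step 1. ■

To measure the cost of the collapse, let $R(h)$ be the conditional risk of the smoother that knows the direction:

$$R(h)=n^{-1}E\big\{|S(\mathbb X\theta_0,h)Y-r(\mathbb X\theta_0)|^2\,\big|\,\mathbb X\big\}.$$

**Corollary 1** *Let $1/3\le\delta<1$. Then*

$$\frac{R(\hat h)}{\min_{\mathcal H_n}R}=\begin{cases}1+o_P(1)&\text{if }\kappa<1/3,\\[2pt] n^{\min(\kappa,\delta)-1/5+o_P(1)}&\text{if }\kappa>1/3.\end{cases}$$

The ratio thus jumps from $1$ to about $n^{2/15}$. This concerns the bandwidth as a tool for estimating the link. The error in predicting $Y$ also contains the error in the direction.

We do not treat the critical case $\kappa=1/3$, nor the region $1/3\le\kappa\le1-2\delta$ that appears when $\delta<1/3$. Other contrasts and misspecified models are not covered. The theorems describe the global minimizer, which a local search need not find.

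## 4 Appendix

### 4.1 Appendix 1: concentration inequalities and properties of the smoother

By rescaling we take $\sigma=1$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The constants $c,C$ do not depend on $n$, $\theta$ or $h$. We write w.h.p. for "with probability tending to one".

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use the following facts.

**Proposition 1**

1. *(Rudelson and Vershynin (2013); Vershynin (2018)) Let $\zeta$ have independent centered coordinates with sub-Gaussian norms at most $\varsigma$. For fixed $v$, $H$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|v^T\zeta|\le C\varsigma|v|\sqrt x,\qquad|H\zeta|\le C\varsigma(\|H\|_F+\|H\|\sqrt x),$$
$$|\zeta^TH\zeta-E\zeta^TH\zeta|\le C\varsigma^2(\|H\|_F\sqrt x+\|H\|x).$$
2. *(Vershynin (2018)) A standard Gaussian $k\times d$ matrix has squared norm at most $C(k+d+x)$ with probability at least $1-2e^{-x}$.*
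3. *(Gaussian concentration; Ledoux (2001)) If $P(\varepsilon\in\mathcal G)\ge e^{-y}$, then $P\{\mathrm{dist}(\varepsilon,\mathcal G)>\sqrt{2y}+t\}\le e^{-t^2/2}$.*
4. *(Hoffman–Wielandt and Cauchy–Schwarz; Bhatia (1997)) Let $H,H'$ be symmetric, with spectra in an interval on which $|g'(z)|\le C|z|$. Then*
$$|\mathrm{tr}\,g(H)-\mathrm{tr}\,g(H')|\le C(\|H\|_F+\|H'\|_F)\|H-H'\|_F.$$

Call the intervals $[kh,(k+1)h)$ *coarse cells*. Let $\nu_i$ be the number of points in the cell of $t_i$, and let $\nu$ count the *isolated* points, those with $\nu_i=1$.

**Lemma 1** *For all $t\in\mathbb R^n$ and $h>0$, the matrix $S=S(t,h)$ has the following properties.*

1. *Its column sums and $\|S\|$ are at most $C$, and $\sum_jS_{ij}^2\le C/\nu_i$.*
2. *For bounded Lipschitz $g$,*
$$|(I-S)g(t)|^2\le\sum_{i,j}S_{ij}\{g(t_i)-g(t_j)\}^2\le C\,\mathrm{Lip}(g)^2nh^2+4\|g\|_\infty^2\nu.$$
3. *Along the path $z\mapsto t+zh\xi$, we have $|\partial_zS_{ij}|\le CS_{ij}(|\xi_i|+|\xi_j|+\sum_lS_{il}|\xi_l|)$.*

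**Proof:** By log-concavity, $K$ is nonincreasing on $[0,\infty)$, $K(u)\le Ce^{-c|u|}$, and

$$K(u+v)K(0)\le K(u)K(v),\qquad u,v\ge0.\tag2$$

If $\nu_i\ge2$, the denominator of row $i$ is at least $(\nu_i-1)K(1)$. Thus $S_{ij}\le C\nu_i^{-1}e^{-c|t_i-t_j|/h}$, which gives the bound on the rows. Summing cell by cell, we get for every $j$

$$\sum_{i:\nu_i\ge2}S_{ij}\{1+(t_i-t_j)^2/h^2\}\le C.$$

This and Jensen's inequality give 2.

Let the isolated points to the right of $t_j$ lie at distances $hu_1<hu_2<\cdots$, so that $u_l\ge l-1$. For $l\ge2$, the $l$th of them gives $j$ a weight of at most $K(u_l)/K(u_l-u_{l-1})\le K(u_{l-1})/K(0)$. These weights are summable, and the left side is treated alike. The column sums are therefore bounded, and Schur's test bounds $\|S\|$. Part 3 follows from $|K'|\le CK$ by differentiation. ■

From now on we write $T=\mathbb X\theta$, $S=S(T,h)$ and $\rho=|\theta-\theta_0|$, and we set

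$$\mu=r(\mathbb X\theta_0),\quad u=\mu-r(T),\quad b=(I-S)\mu,\quad\beta_\theta=(I-S)r(T),\quad A=S+S^T-S^TS.$$

Then $A\preceq I$, $\|A\|\le C$, $\|A\|_F\le C\|S\|_F$ and $\mathrm{tr}A=-\|S\|_F^2$. The centered criterion and its conditional mean given $\mathbb X$ are

$$\Delta=CV-|\varepsilon|^2=|b|^2+2b^T(I-S)\varepsilon-\varepsilon^TA\varepsilon,\qquad M=|b|^2+\|S\|_F^2.\tag3$$

We also put

$$\ell=\ell(h)=\frac{2\sqrt{2\log(nh)}}h,\qquad J(h)=A_1nh^4+K_2\ell(h).$$

W.h.p., $\|\mathbb X\|\le C\sqrt n$ and $\max|\varepsilon_i|\le\log n$. On this event $|u|\le C\sqrt n\rho$.

*Uniform bounds.* The letter $x$ denotes a sequence with $n^{1/5}\le x=o(n)$. By Lemma 1(3), on the event above, every quantity that we bound uniformly is Lipschitz in its parameters with constant $n^C$. The parameters are at most two directions, a bandwidth and a bounded real number. They admit a net of any fixed polynomial accuracy whose log-cardinality is $O(d\log n)$.

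Consequently, a bound that fails with probability $O(e^{-x})$ at each parameter value holds w.h.p. for all values, up to an additive $n^{-10}$, provided that $x\ge C_0d\log n$ for a large constant $C_0$. We then call $x$ *admissible*. When $\theta=\theta_0$ is fixed, $x=n^{1/5}$ suffices.

**Lemma 2** *W.h.p., whenever $s=|\theta'-\theta|\log n/h\le1$, we can write $S(\mathbb X\theta',h)=S+D+F$, where $D$ and $F$ depend only on the design and have the following properties.*

1. *$D$ has zero row sums and $|D_{ij}|\le CsS_{ij}$. In particular, its diagonal is zero.*
2. *Adding $\pm FY$ or $\pm F\varepsilon$ to a vector with entries $O(\log n)$ changes its squared norm by $O(sd)$.*

**Proof:** By Proposition 1(2) and a union bound, w.h.p. every set of $k$ rows of $\mathbb X$ has squared norm at most $C(d+k\log n)$. For a unit vector $v$, let $V$ be the sum of $(X_iv)^2$ over the $k$ indices with $|X_iv|>\log n$. Then $k\le V/\log^2n$, so $V\le Cd+CV/\log n$ and $V\le Cd$.

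Let $\xi=\mathbb X(\theta'-\theta)/h$, and let $\bar\xi$ be $\xi$ with its entries clipped to $[-s,s]$. The bound on $V$ gives $\sum|\xi_i-\bar\xi_i|\le Csd/\log^2n$. Put $D=S(T+h\bar\xi,h)-S$. Integrating Lemma 1(3) gives part 1. Integrating it from $\bar\xi$ to $\xi$, and using the bounded column sums, gives $\sum_{i,j}|F_{ij}|\le Csd/\log^2n$. The absolute row sums of $F$ are at most 2, and part 2 follows. ■

Next we approximate $S$ by a convolution. Let $h\le n^{-1/10}$ and $\tau=1/\log n$. The *fine cells* are the intervals of length $\tau h$, centered at multiples of $\tau h$, on which $nh\varphi\ge\log^8n$. Their number $m$ is odd, and $m\tau=\{1+o(1)\}\ell$.

Cell $k$ has probability $\pi_k$, with $n\pi_k\ge\log^7n$, and contains $n_k$ of the $T_i$. Call it *good* if $|n_k-n\pi_k|\le\tau n\pi_k$, and *bad* otherwise. Let $Q$ be the $n\times m$ matrix whose columns are the normalized indicator vectors of these cells. For empty cells, complete the columns to an orthonormal family. Let $\Gamma$ be the symmetric circulant matrix with eigenvalues $\hat K\{2\pi j/(m\tau)\}$, $|j|<m/2$.

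**Lemma 3** *Fix $\lambda\in(0,1/2)$. For each $(\theta,h)$, with probability at least $1-Ce^{-x}$,*

$$\nu=o(\ell+x),\qquad\|S\|_F^2=K_2\ell+o(\ell+x),\qquad-\tfrac12\log\det(I-2\lambda A)=\ell\Lambda(\lambda)+o(\ell+x).$$

*If $h\le n^{-1/10}$, then also $\|S-Q\Gamma Q^T\|_F^2=o(\ell+x)$. The remainders are deterministic and uniform in $(\theta,h)$.*

**Proof:** The number of $T_i$ with $|T_i|>\sqrt{2\log(nh)}$ is binomial with mean at most $C\ell/\log n$. By Chernoff's bound, it is at most $C(\ell+x)/\log\log n$ with probability $1-e^{-x}$. If $h>n^{-1/10}$, only $o(x)$ coarse cells are then occupied, and all the quantities in the statement are $o(x)$ by Lemma 1(1).

Let $h\le n^{-1/10}$. For a sample of Poisson size, the fine cells are independent, and each is bad with probability at most $2e^{-c\log^5n}$. Conditioning on the sample size multiplies probabilities by at most $e\sqrt n$. Hence at most $x/\log^3n$ cells are bad, with probability $1-e^{-x}$.

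Call $T_i$ *regular* if good cells cover its neighborhood of radius $h\log^2n$. On this neighborhood $\varphi$ is constant up to a factor $1+o(1)$. So the denominator of row $i$ is $\{1+o(1)\}nh\varphi(T_i)$.

Put $H_{kl}=\tau K\{\tau(k-l)\}$. If $T_i$ is regular and lies in cell $k$, and $T_j$, $j\ne i$, lies in cell $l$ within that neighborhood, then

$$S_{ij}=\{1+o(1)\}H_{kl}/\sqrt{n_kn_l}.$$

The more distant entries are $O(e^{-c\log^2n})$, and the missing diagonal contributes $O(\tau^2/n_k)$ per cell in squared norm. Since $\sum_lH_{kl}^2\le C\tau$, the regular rows contribute $o(\ell)$ to $\|S-QHQ^T\|_F^2$.

The irregular points occupy $o(\ell+x)$ coarse cells. Indeed, $O(x/\log n)$ of these lie near bad cells, $o(\ell)$ lie near or beyond the ends of the fine grid but inside $\pm\sqrt{2\log(nh)}$, and the others were counted at the start. This bounds $\nu$. By Lemma 1(1), it also bounds the contribution of the irregular rows of $S$.

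Each fine cell that is empty or contains an irregular point contributes $O(\tau)$ to the corresponding part of $QHQ^T$. The total is $O(\log^2n+x/\log n)$. Thus $\|S-QHQ^T\|_F^2=o(\ell+x)$.

Periodizing $H$ changes it by $O(1)$ in Frobenius norm. By Poisson summation and $\hat K(\omega)\le C/(1+\omega^2)$, the eigenvalues of the periodized matrix differ from those of $\Gamma$ by $O(\tau^2)$. Hence $\|H-\Gamma\|_F^2=o(\ell)$, which proves the last assertion. A Riemann sum gives $\|\Gamma\|_F^2\sim K_2\ell$.

Finally, put $B=2\Gamma-\Gamma^2$ and $g(z)=-\frac12\log(1-2\lambda z)-\lambda z$. Then

$$\|A-QBQ^T\|_F^2=o(\ell+x).\tag4$$

By Proposition 1(4),

$$-\tfrac12\log\det(I-2\lambda A)=\lambda\,\mathrm{tr}A+\mathrm{tr}\,g(A)=\ell\Big\{-\lambda K_2+\frac1{2\pi}\int g(\chi)\Big\}+o(\ell+x).$$

The expression in braces is $\Lambda(\lambda)$, because $(2\pi)^{-1}\int\chi=2K(0)-K_2$. ■

**Lemma 4** *Let $x$ be admissible. W.h.p., uniformly in $(\theta,h)$:*

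1. $|\Delta-M|\le C(\sqrt{Mx}+x)$;
2. $\sum_{i,j}S_{ij}\{r(T_i)-r(T_j)\}^2\le Cnh^2+o(\ell+x)$ *and* $|b|^2\le Cn(\rho^2+h^2)+o(\ell+x)$;
3. $n\rho^2+\ell\le C(M+x)$.

*In particular, $\Delta=O(x)$ implies $M+n\rho^2+\ell=O(x)$. At $\theta=\theta_0$, these statements hold with $x=n^{1/5}$.*

**Proof:** Part 1 follows from (3) and Proposition 1(1). Part 2 follows from Lemmas 1 and 3, since $b=\beta_\theta+(I-S)u$. The bound on $\ell$ in part 3 is given by Lemma 3.

To bound $\rho$, let $\alpha\in(0,\pi/2]$ be the angle between $\theta$ and $\theta_0$. Then $X_i\theta_0=T_i\cos\alpha+G_i\sin\alpha$, with $G$ standard Gaussian and independent of $T$. Given $T$, write $\mu=\bar\mu+\zeta$. The $\zeta_i$ are independent and centered, with sub-Gaussian norms $O(\rho)$.

The variables $\mathrm{var}(\zeta_i|T_i)/\sin^2\alpha$ are bounded. Their mean is continuous and positive in $\alpha$, and tends to $\int r'^2\varphi>0$ as $\alpha\to0$. So $\sum\mathrm{var}(\zeta_i|T_i)\ge cn\rho^2$ with probability $1-e^{-cn}$.

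Each column of $I-S$ has norm at least one. With $\bar b=(I-S)\bar\mu$, Proposition 1(1) therefore gives

$$|b|^2\ge|\bar b|^2-C\rho|\bar b|\sqrt x+cn\rho^2-C\rho^2\sqrt{nx}\ge c'n\rho^2.\qquad■$$

Write $S_0$ and $b_0=\beta_{\theta_0}$ for the values at $\theta_0$. The weighted inequality of arithmetic and geometric means gives

$$J(h)\ge cn^{1/5}(\log n)^{2/5},\qquad J(h)\ge cn^{2/5}h.\tag5$$

**Lemma 5**

1. *W.h.p., uniformly on $\mathcal H_n$, both $M(\theta_0,h)$ and $\Delta(\theta_0,h)$ equal $\{1+o(1)\}J(h)$, and $|b_0-S_0\varepsilon|^2\le CJ(h)$.*
2. *Let $x=n^{\kappa'}$ with $\max(\kappa,1/5)<\kappa'<1/3$. W.h.p., uniformly over $n\rho^2+\ell\le Cx$,*
$$|\beta_\theta-b_0|\le C'(h\sqrt x+1).$$

**Proof:** For part 1, take $x=n^{1/5}$ and $\theta=\theta_0$. Suppose first that $h\ge n^{-1/3}$, which is automatic in part 2. Then $w=\sqrt{x/(nh)}\to0$.

The $i$th coordinate of $\beta_\theta$ is $(N_\theta/D_\theta)(T_i)$, where

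$$N_\theta(t)=\frac1{nh}\sum_jK\Big(\frac{t-T_j}h\Big)\{r(t)-r(T_j)\},\qquad D_\theta(t)=\frac1{nh}\Big\{\sum_jK\Big(\frac{t-T_j}h\Big)-K(0)\Big\}.$$

Let $\partial_v$ denote differentiation in $\theta$ along a unit vector $v\perp\theta$. It multiplies the summands by the variables $G_j=X_jv$, which are independent of $T$, so the derivatives have mean zero. Bernstein's inequality gives, uniformly in $|t|\le t_0+1$,

$$N_\theta=-\tfrac12K_1h^2(r''-2tr')\varphi+o(h^2)+O(hw),\qquad D_\theta=\varphi+o(1),$$

$$|\partial_tN_\theta|+|\partial_vN_\theta|\le C(h+w),\qquad|\partial_tD_\theta|+|\partial_vD_\theta|\le C(1+w/h).$$

Here we used that the summands of $N_\theta$ are $O(1)$ with variance $O(h)$, that those of $D_\theta$ are $O(1/h)$ with variance $O(1/h)$, and that each derivative costs a factor $1/h$. It follows that, when $|T_i|\le t_0+1$, the derivative of the $i$th coordinate of $\beta_\theta$ is at most $C(1+|G_i|)(h+w)$.

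Now let $T_i>t_0+1$; the other tail is symmetric. Only indices $j$ with $T_j\le t_0$ contribute to the coordinate or to its derivative. W.h.p. there are at least $cn$ points in $[t_0+1/2,t_0+1]$, uniformly in $\theta$, since slabs form a Vapnik–Chervonenkis class of dimension $O(d)$. By (2), those indices have $S_{ij}\le Cn^{-1}e^{-c/h}$. The coordinate is therefore $o(h^2)$. By Lemma 1(3), the derivatives of all these coordinates together have norm at most $C\sqrt n\,h^{-1}e^{-c/h}\le C\sqrt n\,h$.

Integrating along the arc from $\theta_0$ to $\theta$ gives $|\beta_\theta-b_0|\le C\sqrt n\rho(h+w)$. This proves part 2, because $xw^2\le Cx^3/n\to0$.

In part 1, the expansion of $N_\theta$ and the law of large numbers give $|b_0|^2=A_1nh^4+o(J)$, since $nh^2w^2=hx=o(J)$ by (5). For $h<n^{-1/3}$ the same equality follows from Lemma 4(2), as then $nh^2=o(\ell)$. Since $x=o(J)$, Lemmas 3 and 4(1) and Proposition 1(1) complete the proof. ■

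### 4.2 Appendix 2: proofs

**Proof of Theorem 1:** Take $x=C_0d\log n+n^{1/5}\log n$. By Lemma 5(1), w.h.p. $\Delta(\hat\theta,\hat h)\le\Delta(\theta_0,h_n)\le x$. Lemma 4 then gives $n\rho^2=O(x)$ at $\hat\theta$. ■

**Proof of Theorem 2:** Take $x=n^{\kappa'}$ as in Lemma 5(2). By the preceding argument, w.h.p. both $(\hat\theta,\hat h)$ and $(\hat\theta,h_n)$ lie in a region $n\rho^2+\ell\le Cx$. We show that, uniformly on it,

$$\Delta(\theta,h)=|u|^2+2u^T\varepsilon+\{1+o(1)\}J(h).\tag6$$

Given either $T$ or $\mathbb X\theta_0$, the coordinates of $u$ are independent. A second-order expansion of $r$ shows that their conditional means form a vector of norm $O(\sqrt n\rho^2)$. Their centered parts have sub-Gaussian norms $O(\rho)$.

Conditioning on $T$, and using $\|S\|_F^2=O(x)$, we get

$$|Su|\le C(\sqrt n\rho^2+\rho\sqrt x)\le Cx/\sqrt n\le1.$$

Thus $b=b_0+u+e$, where $e=\beta_\theta-b_0-Su$ depends only on the design and satisfies $|e|\le C(h\sqrt x+1)$.

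Put $v_0=b_0-S_0\varepsilon$. Conditioning on $(\mathbb X\theta_0,\varepsilon)$, we get in the same way

$$|u^Tv_0|\le C|v_0|\,x/\sqrt n=o(J).$$

Apply Lemma 2 between $\theta_0$ and $\theta$. Since $x^3/n$ tends to zero at a polynomial rate and $1/h\le Cx$, we have $s\to0$ and

$$sx\le C\sqrt{x^3/n}\,(\log n)/h=o(J).$$

The residual vector is

$$(I-S)Y=\varepsilon+u+v_0+f-F\varepsilon,\qquad f=e-D\varepsilon.$$

Dropping $F\varepsilon$ changes its squared norm by $O(sd)=o(J)$. Since $(I-S_0)Y=\varepsilon+v_0$, we obtain

$$\Delta(\theta,h)-\Delta(\theta_0,h)-|u|^2-2u^T\varepsilon=2u^Tv_0+2(\varepsilon+u+v_0)^Tf+|f|^2+o(J).$$

Proposition 1(1) gives $|D\varepsilon|\le Cs\sqrt x$, $|\varepsilon^TD\varepsilon|\le Csx$ and $|\varepsilon^Te|\le C|e|\sqrt x$. Also $|u|\le C\sqrt x$. Hence, by (5),

$$|\varepsilon^Tf|+|u^Tf|+|f|^2\le C(hx+\sqrt x+sx)=o(J).$$

Finally $|v_0^Tf|\le C\sqrt J|f|=o(J)$. Together with Lemma 5(1), this proves (6).

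The first two terms of (6) do not involve $h$. Comparing $(\hat\theta,\hat h)$ with $(\hat\theta,h_n)$ gives $J(\hat h)\le\{1+o_P(1)\}J(h_n)$. This forces $\hat h=n^{-1/5+o_P(1)}$. For such bandwidths,

$$J(h)/J(h_n)\sim(z^4+4/z)/5,\qquad z=h/h_n,$$

and the right side has its unique minimum at $z=1$. ■

**Proof of Theorem 3:** In both cases $\kappa>1/3$. Take $x=C_0d\log n$ and put $\rho_n=\sqrt{d/n}$.

**STEP 1: a lower bound for the criterion**

**Lemma 6** *Fix $\lambda\in(0,1/2)$, and let $n^{-\delta}\le\underline h\le\rho_nn^{-c}$. W.h.p., every $(\theta,h)$ with $h\ge\underline h$ and $\Delta\le0$ satisfies*

$$-\lambda\Delta(\theta,h)\le d\log(\rho_n/\underline h)+\ell(h)\Lambda(\lambda)+o(x).$$

**Proof:** By Lemma 4, such a pair has $M+n\rho^2+\ell=O(x)$. The cap $\rho\le C\sqrt{x/n}$ has a net of mesh $\underline h/\log^2n$ whose log-cardinality is at most $d\log(\rho_n/\underline h)+o(x)$.

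Let $\theta'$ be the net point nearest to $\theta$, and apply Lemma 2. Then $s\le1/\log n$ and $ns^2h^2\le n\underline h^2=o(x)$. Since $D$ has zero row sums, Lemma 4(2) gives

$$|D\mu|^2\le2|Du|^2+Cs^2\sum_{i,j}S_{ij}\{r(T_i)-r(T_j)\}^2\le Cs^2(x+nh^2)=o(x).$$

By Proposition 1(1), the quantities $|D\varepsilon|^2$, $\varepsilon^TD\varepsilon$ and $\varepsilon^TD\mu$ are $o(x)$, while $|b-S\varepsilon|^2=O(x)$. Expanding $|\varepsilon+(b-S\varepsilon)-DY|^2$ yields

$$\Delta(\theta',h)=\Delta(\theta,h)+o(x).$$

It remains to treat the net, with $h$ on a grid of polynomial size. Given $\mathbb X$,

$$E(e^{-\lambda\Delta}|\mathbb X)=(2\pi)^{-n/2}\int\exp\{-\lambda|b+(I-S)z|^2-(\tfrac12-\lambda)|z|^2\}\,dz\le\det(I-2\lambda A)^{-1/2}.$$

Indeed, the exponent is minus a nonnegative quadratic polynomial whose Hessian is $I-2\lambda A$. Lemma 3, Markov's inequality and a union bound finish the proof. ■

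**STEP 2: imitation of a weak signal**

Fix $h\in\mathcal H_n$ with $\ell(h)=O(x)$ and $h\le\rho_nn^{-c}$. Let $\Theta_n$ be a maximal $h\log^2n$-separated subset of

$$\{\sqrt{1-\rho_n^2}\,\theta_0+\rho_n\gamma:\ |\gamma|=1,\ \gamma\perp\theta_0\}.$$

Volume comparison shows that $N=|\Theta_n|$ satisfies $\log N=d\log(\rho_n/h)+o(x)$. By Lemmas 3 and 4, w.h.p. and uniformly on $\Theta_n$,

$$|b|^2=o(x),\qquad\|A\|_F^2=O(x),\qquad|A\varepsilon|^2=O(x).\tag7$$

Let $f$ be a random function independent of the data. Let $P_\theta$ be the law of $(\mathbb X,\varepsilon)$ after $f(\mathbb X\theta)$ has been added to $\varepsilon$. Its likelihood ratio is

$$W_\theta=E_f\exp\{f(\mathbb X\theta)^T\varepsilon-|f(\mathbb X\theta)|^2/2\}.$$

Norms of functions in $L^2(\varphi)$ are written $\|\cdot\|_\varphi$.

**Lemma 7** *Suppose that $f$ belongs w.h.p. to a set $\mathcal F$ such that, uniformly over $f_1,f_2\in\mathcal F$ and distinct $\theta,\theta'\in\Theta_n$,*

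$$\|f_1\|_\infty=o(1),\qquad n\|f_1\|_\varphi^2=O(x),\qquad nE\{f_1(X\theta)f_2(X\theta')\}=o(x).\tag8$$

*Let $g_n$ be a real sequence, and put $\mathcal E_\theta=\{W_\theta\le N,\ \Delta(\theta,h)\le-g_n\}$. If $\min_{\Theta_n}P_\theta(\mathcal E_\theta)\to1$, then under the original law*

$$\min_{\Theta_n}\Delta(\theta,h)\le-g_n+o_P(x).$$

**Proof:** Define $\tilde W_\theta\le W_\theta$ by inserting the indicator of $\{f\in\mathcal F\}$ in $E_f$, and put $Z=\sum_{\Theta_n}\tilde W_\theta1_{\mathcal E_\theta}$. Each term has conditional mean at most one given $\mathbb X$, and its unconditional mean tends to one. So $E(Z|\mathbb X)\ge N/2$ w.h.p.

The diagonal terms of $EZ^2$ sum to at most $N^2$. For $\theta\ne\theta'$, integrate first over $\varepsilon$ and then over $\mathbb X$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then (8), we get

$$E\tilde W_\theta\tilde W_{\theta'}\le\sup_{f_1,f_2\in\mathcal F}\big[Ee^{f_1(X\theta)f_2(X\theta')}\big]^n\le e^{o(x)}.$$

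By Markov's inequality, $E(Z^2|\mathbb X)\le N^2e^{o(x)}$ w.h.p. The Cauchy–Schwarz inequality then gives $P(Z>0|\mathbb X)\ge e^{-o(x)}$.

By Proposition 1(3), $\varepsilon$ lies within $o_P(\sqrt x)$ of a vector $\varepsilon'$ for which some $\theta\in\Theta_n$ has $\Delta\le-g_n$. By (3) and (7), replacing $\varepsilon'$ by $\varepsilon$ changes $\Delta$ by at most

$$C(|b|+|A\varepsilon|)|\varepsilon-\varepsilon'|+C|\varepsilon-\varepsilon'|^2=o_P(x).\qquad■$$

**STEP 3A: proof of a)**

Put $L_n=\frac12d\log(d^3/n)$, which is of order $x$, and $y_*=1/\{\lambda_*\Lambda'(\lambda_*)\}$. Fix $\eta\in(0,1)$ and choose $h$ so that $\ell(h)=(1-\eta)y_*L_n$. Then $h=n^{-\kappa+o(1)}$, so Step 2 applies, with $\log N\sim L_n$.

With $B$ as in (4), let

$$\Sigma=(I-2\lambda_*B)^{-1}-I,\qquad\zeta\sim\mathcal N(0,\Sigma).$$

The eigenvalues of $\Sigma$ are the values of $\phi=2\lambda_*\chi/(1-2\lambda_*\chi)\ge0$ at the frequencies $2\pi j/(m\tau)$. Thus $\|\Sigma\|=O(1)$ and $\mathrm{tr}\Sigma=O(\ell)$. Define $f=\zeta_k/\sqrt{n\pi_k}$ on the $k$th fine cell, and $f=0$ elsewhere.

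We first check (8). Group the fine cells into consecutive blocks of length at most $h\log n$, using $O(\ell/\log n)$ blocks. Let $\Pi$ be the projection in $L^2(\varphi)$ onto the span of their indicators. Then $E\,n\|\Pi f\|_\varphi^2\le C\ell/\log n$. So w.h.p. $f$ satisfies

$$n\|f\|_\varphi^2=|\zeta|^2\le C\ell,\qquad\|f\|_\infty\le(\log n)^{-5/2},\qquad n\|\Pi f\|_\varphi^2\le\ell/\sqrt{\log n}.$$

Let $\mathcal F$ be the set of such step functions.

Let $\alpha$ be the angle between $\theta$ and $\theta'$, and put $g(t)=E\{f_2(X\theta')|X\theta=t\}$. We have $\|g\|_\varphi\le\|f_2\|_\varphi$. Gaussian integration by parts gives $\|g'\|_\varphi\le\|f_2\|_\varphi/\sin\alpha$. The density $\varphi$ varies by a bounded factor on each block, so Poincaré's inequality on the blocks gives

$$|E\{f_1(X\theta)f_2(X\theta')\}|\le\Big(\|\Pi f_1\|_\varphi+\frac{Ch\log n}{\sin\alpha}\|f_1\|_\varphi\Big)\|f_2\|_\varphi.$$

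This is $o(x/n)$ because $\sin\alpha\ge ch\log^2n$. Hence (8) holds.

For each $\theta\in\Theta_n$, all fine cells are good with probability tending to one. On this event, under $P_\theta$ and given $\mathbb X$, we have $\varepsilon\sim\mathcal N(0,I+V)$, where

$$V=\tilde Q\Sigma\tilde Q^T,\qquad\tilde Q=Q\,\mathrm{diag}\big(\sqrt{n_k/(n\pi_k)}\big).$$

Thus $\|V\|=O(1)$ and $\|V-Q\Sigma Q^T\|_F^2=o(\ell)$.

Both $\Delta$ and $\log W_\theta$ are quadratic polynomials in $\varepsilon$ with conditional variance $O(x)$. By (4), (7), Lemma 3 and Proposition 1(4), their conditional means are, respectively,

$$|b|^2-\mathrm{tr}A-\mathrm{tr}(AV)=\ell\Big(K_2-\frac1{2\pi}\int\chi\phi\Big)+o(x)=-\ell\Lambda'(\lambda_*)+o(x),$$

$$\tfrac12\{\mathrm{tr}V-\log\det(I+V)\}=\frac\ell{4\pi}\int\{\phi-\log(1+\phi)\}+o(x)=\ell\{\lambda_*\Lambda'(\lambda_*)-\Lambda(\lambda_*)\}+o(x).$$

The first equals $-(1-\eta)L_n/\lambda_*+o(x)$. The second equals $(1-\eta)L_n+o(x)$, which is below $\log N$ by a multiple of $x$. Lemma 7 therefore applies with $g_n=(1-2\eta)L_n/\lambda_*$. Since $\eta$ is arbitrary,

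$$-\Delta(\hat\theta,\hat h)\ge\{1-o_P(1)\}L_n/\lambda_*.\tag9$$

In particular $\Delta(\hat\theta,\hat h)\le0$ w.h.p. Lemma 4 then gives $\hat h\ge\underline h=1/(d\log^2n)$, and $d\log(\rho_n/\underline h)\sim L_n$. Lemma 6 with $\lambda=\lambda_*$ shows that (9) is an equality. This is the stated expansion of $CV$.

For any other fixed $\lambda\in(0,1/2)$, Lemma 6 and (9) give

$$\frac{\ell(\hat h)}{L_n}\,\Lambda(\lambda)\ge\frac{\lambda-\lambda_*}{\lambda_*}-o_P(1).$$

The sign of $\Lambda(\lambda)$ is that of $\lambda-\lambda_*$. Letting $\lambda\to\lambda_*$ from each side, we obtain $\ell(\hat h)/L_n\to y_*$ in probability. Solving for $\hat h$ gives $\hat h/h_n^*\to1$.

**STEP 3B: proof of b)**

Choose $(1-\kappa)/2<q<q'<\delta$. Since $q'<\kappa$, we have $\ell(h)=o(x)$ for all $h\ge n^{-q'}$. Apply Step 2 with $h=n^{-q'}$ and the deterministic function

$$f(t)=2\sqrt{(1-\eta)(\log N)/n}\ \cos(t/h'),\qquad h'=h\log n.$$

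Condition (8) follows from

$$2E\{\cos(X\theta/h')\cos(X\theta'/h')\}=e^{-|\theta-\theta'|^2/(2h'^2)}+e^{-|\theta+\theta'|^2/(2h'^2)}.$$

The law of large numbers gives $|f(T)|^2=\{2(1-\eta)+o_P(1)\}\log N$. Lemmas 1(2) and 3 give $|(I-S)f(T)|^2=o_P(x)$ and $\|S\|_F^2=o_P(x)$.

Under $P_\theta$, the conditional means of $\log W_\theta$ and $\Delta$ are

$$\tfrac12|f(T)|^2\qquad\text{and}\qquad|b+(I-S)f(T)|^2+\|S\|_F^2-|f(T)|^2,$$

and their conditional variances are $O_P(x)$. By Lemma 7, and since $\eta$ is arbitrary,

$$-\Delta(\hat\theta,\hat h)\ge\{2-o_P(1)\}\,d\log(\rho_nn^{q'}).$$

On the other hand, Lemma 6 with $\lambda$ arbitrarily close to $1/2$ gives

$$\sup_{\theta,\ h\ge n^{-q}}\{-\Delta(\theta,h)\}\le\{2+o_P(1)\}\,d\log(\rho_nn^q).$$

The two leading terms differ by $2(q'-q)d\log n$. Hence $n^{-\delta}\le\hat h<n^{-q}$ w.h.p., and $q$ may be taken arbitrarily close to $\delta$. ■

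**Proof of Corollary 1:** By Lemma 5(1), $nR(h)=\{1+o_P(1)\}J(h)$ uniformly on $\mathcal H_n$, and $\min J\sim J(h_n)=n^{1/5+o(1)}$. When $\delta\ge1/3$, Theorems 2 and 3 cover every $\kappa\ne1/3$. Substituting their values of $\hat h$ in $J$ gives the result. ■

## REFERENCES

Bhatia, R. (1997). *Matrix Analysis*. Springer, New York.

Bickel, P.J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA*, **115**, 9151-9156.

Delecroix, M., Hristache, M. and Patilea, V. Optimal smoothing in semiparametric index approximation of regression functions. Working paper.

Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric M-estimation in single-index regression. *J. Statist. Plann. Inference*, **136**, 730-769.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, **24**, 2613-2626.

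Devroye, L. and Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, **8**, 231-239.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*, **12**, 793-815.

Frieze, A.M. (1990). On the independence number of random graphs. *Discrete Math.*, **81**, 171-175.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press, Berkeley.

Hall, P. (1989). On projection pursuit regression. *Ann. Statist.*, **17**, 573-588.

Härdle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.*, **21**, 157-178.

Huang, B., Sellke, M. and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics*, **58**, 71-120.

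Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Radchenko, P. (2015). High dimensional single index models. *J. Multivariate Anal.*, **139**, 266-282.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
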